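# Adversarial Submodular Bandits Under Multiple Constraints: The Optimal Factor k/4, and Sparse Packing Below 2l

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular bandits with adversarial objectives and full-bandit feedback. Every list played must satisfy a $k$-system constraint given by pairwise conflicts or by $k$ partition matroids. It must also satisfy any number of knapsack constraints, at most $l$ of which involve any one item. We give a polynomial-time algorithm with approximation factor
$$(1+\varepsilon)\min\{k/4+O_\varepsilon(l),\ 5(k+2l)/8\}+O_\varepsilon(1),$$
whose approximation regret is bounded independently of the horizon. The coefficient $1/4$ is optimal for this class of constraints unless NP ⊆ BPP. The second bound is also new offline. It gives a $(5/4+\varepsilon)l+O_\varepsilon(1)$ approximation for $l$-column-sparse packing integer programs. The best previous factor, even for linear objectives, was $2l+o(l)$, which matches the integrality gap of the standard strengthened relaxation.

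## 1 INTRODUCTION

In a *combinatorial bandit problem*, an agent repeatedly chooses a set of items and learns from the reward it receives. In a recommender system, this reward is naturally submodular, because an article is worth less when a similar one is already on the page.

A recommendation list usually faces several constraints at once. Two reports of the same event should not appear together, each topic has a quota, and each article uses up reading time and other budgets. Takemori et al. (2020) modeled such requirements by a $k$-system and $l$ knapsacks. They obtained the factor $(1+\varepsilon)(k+2l+1)$ in a stochastic linear model with one observation per item, and they left full-bandit feedback as future work.

This raises three questions. Can the agent learn from a single number per round, even if the objective changes arbitrarily? What is the best coefficient of $k$ that it can then attain? Is the coefficient $2$ of $l$ necessary if only the number of knapsacks *per item* is bounded?

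For a $k$-system accessible only through an oracle, the coefficient of $k$ cannot be lowered even offline (Badanidiyuru and Vondrák, 2014). We therefore treat explicitly given conflicts, quotas and budgets. These include every constraint in the experiments of Takemori et al.

### OUR CONTRIBUTIONS

1. We give a full-bandit algorithm for adversarial monotone submodular objectives that plays only feasible lists. Its approximation regret does not depend on the horizon (Theorem 1).
2. For $l=o(k)$ and large $k$, its factor is $(1/4+\varepsilon)k$. This is optimal even against a fixed, known, linear objective (Proposition 1). Thus submodularity, the adversary and bandit feedback together cost nothing in the leading constant.
3. We improve the offline factor for column-sparse packing from $2l+o(l)$ to $(5/4+\varepsilon)l+O_\varepsilon(1)$ (Corollary 1).

The guarantees are asymptotic in $k$ and $l$. The constants that depend on $\varepsilon$ are very large, and we make no claim of practical efficiency.

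## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

For a $k$-system and $l$ knapsacks in total, Badanidiyuru and Vondrák (2014) obtained the factor $(1+\varepsilon)(k+2l+1)$. Li et al. (2022) lowered the coefficient of $l$ to $13/9$. For $k$ matroids, Feldman and Ward (2026) improved on greedy multiplicatively, and Singer and Thiery (2026) reached $k/2+o(k)$. The offline approximability of $k$-set packing and $k$-matroid intersection is the subject of the recent preprint arXiv:2612.07662. We claim no novelty for the offline problem with $l=0$.

For $l$-column-sparse packing, Bansal et al. (2012) gave $O(l)$-approximations for linear and submodular objectives. They also showed that their strengthened linear program has integrality gap at least $2l-1$. Brubach et al. (2018) attained $2l+o(l)$ for linear objectives. To our knowledge, no smaller leading constant was known.

Our proof borrows several ideas:

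- The potential is a regularized variant of the quadratic program of Motzkin and Straus (1965).
- Inserting many neighbors of one item at once is familiar from local search, as in Singer and Thiery (2026).
- The polytope $\mathcal X$ and the cleanup rule below come from Bansal et al. (2012).
- The passage from weighted guarantees to marginal probabilities follows Carr and Vempala (2002).

### 2.2 SUBMODULAR BANDIT PROBLEMS

Streeter and Golovin (2008) studied adversarial submodular bandits, and Yue and Guestrin (2011) introduced the stochastic linear model. Wan and Zhang (2026) obtained sublinear $(1-1/e)$-regret for adversarial bandits under one general matroid. See also arXiv:2612.26992 for matroid and knapsack constraints. Offline guarantees do not transfer to the online setting automatically (Hazan and Koren, 2016).

**Table 1: Comparison of approximation factors.**

| Method | Constraints | Setting | Leading term |
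|---|---|---|---|
| Takemori et al. | $k$-system, $l$ knapsacks | stochastic, semi-bandit | $k+2l$ |
| Wan and Zhang | one matroid | adversarial, full-bandit | $e/(e-1)$ |
| Brubach et al. | $l$ knapsacks per item | offline, linear | $2l$ |
| This paper | Section 3.2, $l=o(k)$ | adversarial, full-bandit | $k/4$ |
| This paper | Section 3.2 | adversarial, full-bandit | $5(k+2l)/8$ |

## 3 DEFINITION

### 3.1 SUBMODULAR FUNCTION

Let $\mathcal N$ be a ground set of $n\ge2$ items with a fixed total order. We write $S_{<e}$ for the items of $S$ that precede $e$. For a vector $x$, put $x(S)=\sum_{e\in S}x_e$.

Let $f(e\mid S)=f(S\cup\{e\})-f(S)$. A function $f$ is *monotone submodular* if $f(e\mid S)$ is non-negative and non-increasing in $S$. We assume $f(\emptyset)=0$.

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

Let $G$ be a *conflict graph* on $\mathcal N$ in which no item has $k+1$ pairwise non-adjacent neighbors. For $k\ge1$, this says exactly that the independent sets of $G$ form a $k$-system. For $k=0$, the graph has no edges.

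There are also knapsacks with costs $c_j(e)\in[0,1]$. An item $e$ *uses* knapsack $j$ if $c_j(e)>0$, and it is *big* in $j$ if $c_j(e)>1/2$. Each item uses at most $k+l$ knapsacks, of which at most $l$ contain a big item.

A set $S$ is *feasible* if it is independent in $G$ and $c_j(S)\le1$ for every $j$.

The case $k=0$ is $l$-column-sparse packing. The model also contains $k$ partition matroids together with $l$ knapsacks. Parts of capacity one become cliques of $G$, and parts of larger capacity become knapsacks without big items.

## 4 PROBLEM FORMULATION

An adversary fixes monotone submodular functions $f_1,\dots,f_T$, each at most $1$ on feasible sets. In round $t$, the algorithm plays a feasible set $S_t$. It observes only a reward $y_t\in[0,1]$ with conditional mean $f_t(S_t)$. The *$\alpha$-regret* is
$$\mathrm{Reg}_\alpha(T)=\alpha\max_{O\text{ feasible}}\sum_{t=1}^T f_t(O)-\mathbf E\sum_{t=1}^T f_t(S_t).$$
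We call $1/\alpha$ the approximation factor.

## 5 ALGORITHM

Fix a sufficiently small $\varepsilon>0$. The notation $O(\cdot)$ hides absolute constants, while the degree of a polynomial may depend on $\varepsilon$. Put
$$\gamma=\varepsilon^2,\quad K=e^{1/\gamma},\quad P=K^2/\varepsilon^3,\quad Q=10P/\varepsilon,\quad \theta_i=\varepsilon Q^{-2}\gamma^{2i}\ \ (1\le i\le\lceil1/\gamma\rceil).$$
Let $\theta_*$ be the smallest $\theta_i$, and let $J=\lceil P/\theta_*\rceil$. Let $C_0$ be sufficiently large in terms of these constants.

The algorithm has two variants, each specified by a graph $H$ and a scale $D$. We run the variant with the smaller $D$.

- **Variant A.** Take $H=G$, $D_0=k$ and $D=(1+2\varepsilon)D_0+C_0(l+1)$.
- **Variant B.** Obtain $H$ from $G$ by joining any two items that use a common knapsack in which one of them is big. Take $D_0=5(k/2+l)$ and $D=(1+2\varepsilon)D_0+C_0$.

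In both variants, each item uses at most $D$ knapsacks.

### 5.1 CLASSES AND BLOCKS

Let $\mathcal X$ be the set of $\bar x\in[0,1]^{\mathcal N}$ such that, for all $e$ and $j$,
$$\bar x(N_G(e))\le k,\qquad \sum_u c_j(u)\bar x_u\le1,\qquad \sum_{u\text{ big in }j}\bar x_u\le1 .$$
It contains the indicator vector of every feasible set.

Given $\bar x\in\mathcal X$, Lemma 1 partitions $\mathcal N$ into *classes* $V_1,V_2,\dots$ such that every $e\in V_i$ satisfies
$$\bar x(\Gamma(e))+4\bar x(\Gamma^-(e))\le D_0. \tag{1}$$
Here $\Gamma(e)=N_H(e)\cap V_i$, and $\Gamma^-(e)$ is the set of $H$-neighbors of $e$ in earlier classes.

An *anchor* is an item or the symbol $\bot$. The *blocks* of an item $a$ are the nonempty feasible subsets of $\Gamma(a)$ of size at most $J$. The blocks of $\bot$ are all singletons.

For $x'\in[0,1]^{\mathcal N}$, let $\mathcal P(x')$ be the polytope of non-negative weights $\rho(a,B)$ on anchors and their blocks such that, for all items $e$ and $a$,
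$$\rho(\bot,\{e\})\le x'_e,\qquad \sum_{B\ni e}\rho(a,B)=\rho(\bot,\{e\})\ \text{ if }e\in\Gamma(a),\qquad \sum_B\rho(a,B)\le\frac{x'(\Gamma(a))+2D}{J}. \tag{2}$$
The classes in this definition are always those of $\bar x$.

We *smooth* a point $\rho\in\mathcal P(\bar x)$ as follows. For each nonempty feasible $B$ with $|B|\le J$, add $n^{-J-1}$ to $\rho(\bot,\{e\})$ for every $e\in B$. Add the same amount to $\rho(a,B\cap\Gamma(a))$ for every item $a$ for which this intersection is nonempty. Call the result $\rho^+$.

Smoothing preserves the equalities in (2) and adds total weight at most $1$ per anchor. Every coordinate of $\rho^+$ is at least $n^{-J-1}$. Put
$$x_e=\rho^+(\bot,\{e\}),\qquad \mu_e=x_e/D,\qquad \mu_\bot=1,\qquad h_e=\varepsilon+\mu(\Gamma(e)).$$
Then $x_e$, $\sum_uc_j(u)x_u$ and $\sum_{u\text{ big in }j}x_u$ are all at most $2$. Moreover, for all items $a$ and $e$,
$$\sum_B\rho^+(a,B)\le 4D/J,\qquad h_e+4\mu(\Gamma^-(e))\le1. \tag{3}$$

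### 5.2 ROUNDING

A *proposal* for a class $V$ is generated in three steps.

1. Draw a *ticket* $(a,B)$ with $B\subseteq V$ with probability $\mu_a\rho^+(a,B)/(nD)$. By (3), these probabilities sum to at most $1$. With the remaining probability, propose nothing.
2. Choose $\theta$ uniformly among the $\theta_i$. Activate the ticket with probability $\theta_*/\theta$.
3. If the ticket is active, propose each member of $B$ independently with probability $\theta$.

Given the ticket, each member is thus proposed with probability $\theta_*$.

Put $\kappa=\theta_*/(Pn)$ and $R=\lceil4/(\varepsilon\kappa)\rceil$. Each class receives $R$ independent proposals. The expected number of proposals that contain $e$ is
$$R\theta_*\mu_e\bigl(1+\mu(\Gamma(e))\bigr)/n\le Q\mu_e. \tag{4}$$

Algorithm 1 takes a set $A\subseteq V$ of available items and a positive probability vector $\pi$ on $A$, extended by zero to $V$. It maintains multipliers $z_e\in\frac14\mathbb Z_{\ge0}$, and it calls $e$ *live* if $z_e>0$. Define
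$$\varphi_e=\mu_ez_e,\qquad \psi_e=\pi_ez_e/h_e,\qquad w_e=\pi_eh_e/\mu_e .$$
For live $s$, put
$$d_s=\frac{\varphi(\Gamma(s))}{h_s}+\frac{h_s\,\psi(\Gamma(s))}{w_s}.$$
Let $g(0)=0$ and $g'(z)=1-\gamma\ln(1+z)$. A live item $s$ has the acceptance probabilities
$$p_{a,s}=\frac{z_sz_a}{Ph_s\varphi(\Gamma(s))}\ \ (a\in\Gamma(s))\ \text{ if }\varphi(\Gamma(s))\ge\gamma,\qquad p_{\bot,s}=\frac{z_s}{Ph_s}\ \text{ otherwise.}$$
All other $p_{a,s}$ are zero.

> **Algorithm 1 (Sub-algorithm for one class).** Set $z=\mathbf 1_A$ and perform the following *step* $R$ times.
> 1. *Balance.* While some live $s$ has $|2g'(z_s)-d_s|>\gamma$, move $z_s$ by $1/4$ in the direction of the sign of $2g'(z_s)-d_s$.
> 2. Take the next proposal, with anchor $a$. Accept each proposed $s$ independently with probability $p_{a,s}$.
> 3. Add the accepted set $X$ to the output. Set $z=0$ on $X\cup\Gamma(X)$, where $\Gamma(X)=\bigcup_{s\in X}\Gamma(s)$.

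A multiplier is raised only when $g'(z_s)>0$. Hence $z_s\le K$ and $p_{a,s}\le1$ at all times.

> **Algorithm 2 (Rounding).** Start with $\tilde S=\emptyset$. For each class in order:
> 1. Let $A$ consist of its items that have no $H$-neighbor in $\tilde S$. Skip the class if $A$ is empty.
> 2. Choose $\pi$ as in Lemma 3, using independent trial runs. Then run Algorithm 1 on the proposals of the class.
> 3. Add each output item $e$ to $\tilde S$ independently with probability $q_e$. The numbers $q_e$ are calibrated beforehand, as in Lemma 3.
>
> *Cleanup.* Simultaneously delete every $e$ that uses a knapsack $j$ in which the items of $\tilde S$ of cost at least $c_j(e)$ have total cost above $1$. Return the remaining set $S$.

Two $H$-adjacent items of $\tilde S$ must have been accepted in the same step, so they lie in one feasible block. Hence $S$ is independent in $G$. Each knapsack constraint holds because its cheapest surviving user was not deleted. Thus $S$ is feasible.

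### 5.3 THE MAIN ALGORITHM

Time is divided into epochs. An *outer* learner changes $\bar x$, and hence the classes, only between epochs. An *inner* learner changes $\rho$ in every round. Both use projected online gradient ascent (Zinkevich, 2003). Lemma 6 gives the step sizes and the rule for ending an epoch.

> **Algorithm 3 (Main algorithm).** At the start of an epoch, obtain $\bar x\in\mathcal X$ from the outer learner and compute its classes. Start a new inner learner on $\mathcal P(\bar x)$. In each round $t$:
> 1. Smooth the inner learner's point $\rho_t$, calibrate $q$, and obtain $S$ from Algorithm 2. Set $\hat r_t=0$.
> 2. Do one of the following.
>    - With probability $1-2\varepsilon$, play $S$.
>    - With probability $\varepsilon$, play the set $Z'$ of Lemma 5.
>    - With probability $\varepsilon$, choose $e\in\mathcal N$ and $\sigma\in\{+1,-1\}$ uniformly. If $e\notin S$, play $S$. Otherwise play $S_{<e}\cup\{e\}$ if $\sigma=+1$ and $S_{<e}$ if $\sigma=-1$, and set $\hat r_t(a,B)=2n\sigma y_t/(\varepsilon\rho_t^+(a,B))$, where $(a,B)$ is the ticket through which $e$ was accepted.
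> 3. Give the linear reward $\hat r_t$ to the inner learner.
>
> At the end of the epoch, give the outer learner the reward function
> $$\Lambda(x')=\max_{\rho\in\mathcal P(x')}\ \sum_{t\text{ in the epoch}}\langle\hat r_t,\rho\rangle .$$

### 5.4 COMPUTATIONAL COMPLEXITY

The polytopes have $n^{O(J)}$ variables and explicit constraints. A supergradient of $\Lambda$ is obtained by linear programming duality. Lemmas 2 and 3 show that balancing, the trial runs and calibration take polynomial time. Hence each round takes time polynomial in the input size, with a degree that depends on $\varepsilon$ but not on $k$ or $l$.

## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**Theorem 1.** *For every $\varepsilon>0$, there are a constant $C$ and a polynomial-time full-bandit algorithm such that $\mathrm{Reg}_\alpha(T)\le n^C$ for all $k$, $l$ and $T$, where*
$$\frac1\alpha=(1+\varepsilon)\min\Bigl\{\frac k4+Cl,\ \frac58(k+2l)\Bigr\}+C .$$

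**Corollary 1.** *For every $\varepsilon>0$, there is a constant $C$ such that monotone submodular maximization under $l$-column-sparse packing constraints has a randomized polynomial-time $((5/4+\varepsilon)l+C)$-approximation in the value oracle model.*

The coefficient of $k$ is optimal by a known hardness result.

**Proposition 1.** *Fix $\varepsilon,c>0$, and let $k$ be sufficiently large. Unless NP ⊆ BPP, no polynomial-time algorithm guarantees $\mathrm{Reg}_\alpha(T)\le\mathrm{poly}(n)\,T^{1-c}$ with $\alpha=(4+\varepsilon)/k$, even for $l=0$.*

### 6.2 SKETCH OF THE PROOF OF THEOREM 1

Balancing makes a regularized quadratic potential nearly stationary. Removing the neighbors of an accepted item $s$ then costs essentially only the weight of the edges *inside* $\Gamma(s)$.

All items accepted in one step share an anchor, so the edges near that anchor are paid for only once. If a neighbor of $s$ is adjacent to a fraction $m$ of $\Gamma(s)$, it is adjacent to the anchor with probability $m$. Its remaining cost is therefore proportional to $m(1-m)\le1/4$. As a result, each item is selected with probability about $4x_e/D$.

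Given the anchor, the probability of accepting a proposed item does not depend on the rest of its block. This allows us to credit each block with the value that it adds, in such a way that every fixed feasible set $O$ earns total credit about $4f_t(O)/D$. The credits are linear in $\rho$ and can be estimated from feasible plays, so the two learners can compete with $O$. The appendix gives the complete proof.

## 7 CONCLUSIONS

We determined the optimal leading factor $k/4$ for adversarial submodular bandits under the constraints of Section 3.2 with $l=o(k)$. We also went below the factor $2l$ for sparse packing. Two questions remain open. The coefficient $5/4$ is not known to be optimal, and our argument does not cover the intersection of $k$ arbitrary matroids.

## APPENDIX

## 8 ANALYSIS OF THE ROUNDING

### 8.1 CONSTRUCTION OF THE CLASSES

**Lemma 1.** *For every $\bar x\in\mathcal X$, classes satisfying (1) can be found in polynomial time.*

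*Proof.* In Variant A, use a single class.

For Variant B, let $\mathrm{ed}(V)$ be the sum of $\bar x_u\bar x_v$ over the edges of $H$ inside $V$. Orient each knapsack edge toward an endpoint that is big in the relevant knapsack. The out-neighbors of any item have mass at most $l$, and its $G$-neighbors have mass at most $k$. Hence $\mathrm{ed}(V)\le(k/2+l)\bar x(V)=D_0\bar x(V)/5$ for every $V$.

Let $V$ be the set of items not yet assigned, and write $\deg_U(e)=\bar x(N_H(e)\cap U)$. Start with $U=V$. Repeatedly remove from $U$ an item $e$ with $\deg_U(e)+4\deg_{V\setminus U}(e)>D_0$. Consider the quantity
$$\sum_{e\in U}\bar x_e\bigl(D_0-4\deg_V(e)\bigr)+3\,\mathrm{ed}(U).$$
Initially it equals $D_0\bar x(V)-5\,\mathrm{ed}(V)\ge0$. Removing $e$ increases it by $\bar x_e(\deg_U(e)+4\deg_{V\setminus U}(e)-D_0)$, which is positive when $\bar x_e>0$. It vanishes for $U=\emptyset$.

So the final $U$ is nonempty if $\bar x(V)>0$. If $\bar x(V)=0$, no item is removed. Make $U$ the last class within $V$, and repeat on $V\setminus U$. ∎

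### 8.2 ROUNDING ONE CLASS

**Lemma 2.** *The output of Algorithm 1 has expected $w$-weight at least $4-O(\varepsilon)$. Its running time is polynomial in the input size and $1/\min_{e\in A}\pi_e$.*

*Proof.* For $U\subseteq V$, put $\mathcal E(U)=\sum_{v\in U}\psi_v\,\varphi(\Gamma(v)\cap U)$. Define
$$F(z)=2\sum_e\pi_eg(z_e)-\mathcal E(V),\qquad Y=\sum_e\pi_ez_e .$$
Then $F\le2Y$ and $|F|=O(K^2)$. Initially $F\ge1-2\gamma$, because $g(1)\ge1-\gamma$ and $\mu(\Gamma(v))\le h_v$.

We have $\partial F/\partial z_s=\pi_s(2g'(z_s)-d_s)$. Here $d_s$ does not depend on $z_s$, and $|g''|\le\gamma$. So each balancing move raises $F$ by at least $\gamma\pi_s/8$, which bounds the running time.

After balancing, $d_s\le2+\gamma$ for every live $s$. Therefore
$$\varphi(\Gamma(s))\le3,\qquad \psi(\Gamma(s))\le\frac{3\pi_s}{\mu_s}\le\frac{3w_s}{\varepsilon},\qquad \varphi(\Gamma(s))\,\psi(\Gamma(s))\le(1+\gamma)^2w_s, \tag{5}$$
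where the last bound is the inequality of arithmetic and geometric means.

Condition on a balanced state and consider one step. Since $\sum_a\mu_ap_{a,s}=z_s/(Ph_s)$, item $s$ is accepted with probability $\kappa\mu_sz_s/h_s$. Thus
$$\mathbf E\,w(X)=\kappa Y. \tag{6}$$
We show that $F$ decreases by at most $(1/4+O(\varepsilon))\kappa Y$ in expectation.

**The cost of a removal.** Setting $z=0$ on a set $U$ lowers $F$ by exactly
$$\sum_{u\in U\text{ live}}\pi_u\bigl(2g(z_u)-z_ud_u\bigr)+\mathcal E(U).$$
We have $g(z)-zg'(z)=\gamma(z-\ln(1+z))\le\gamma z$ and $d_u\ge2g'(z_u)-\gamma$. Since $h_u\le1$, the first sum is at most $3\gamma\psi(U)$. For $U=\Gamma(X)$, this is at most $9\varepsilon w(X)$ by (5).

Afterwards, zeroing a member $s$ of $X$ costs at most $2K\pi_s=2K\mu_sw_s/h_s\le\varepsilon w_s$, because $\mu_s\le2/C_0$. So the step lowers $F$ by at most
$$\mathcal E(\Gamma(X))+10\varepsilon w(X). \tag{7}$$

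**A fixed ticket.** Condition on the ticket $(a,B)$. If $a$ is an item that is not live, then $X=\emptyset$, so assume otherwise. Put $\Gamma(\bot)=\emptyset$ and
$$\lambda(v)=\sum_{s\in B\cap\Gamma(v)}p_{a,s},\qquad m(s,v)=\varphi(\Gamma(s)\cap\Gamma(v)).$$
By (5),
$$\Sigma:=\sum_v\psi_v\lambda(v)\le\frac3\varepsilon\sum_{s\in B}p_{a,s}w_s. \tag{8}$$

Given $\theta$, call $v$ *low* if $\theta\lambda(v)<\gamma$. Let $L$ be the set of low items. By (5), both $\psi_v\varphi(\Gamma(v))$ and $\varphi_v\psi(\Gamma(v))$ are at most $3\psi_v$. Hence
$$\mathcal E(\Gamma(X))\le\mathcal E(\Gamma(X)\cap L)+6\psi(\Gamma(X)\setminus L).$$

We bound the second term first. Given $\theta$,
$$\Pr[v\in\Gamma(X)]\le\frac{\theta_*}{\theta}\min\{1,\theta\lambda(v)\}.$$
This is always at most $\theta_*\lambda(v)$. It is at most $\gamma\theta_*\lambda(v)$ when $\theta\lambda(v)\ge1/\gamma$. At most one of the $\lceil1/\gamma\rceil$ values of $\theta$ satisfies $\gamma\le\theta\lambda(v)<1/\gamma$. Therefore $\mathbf E\,\psi(\Gamma(X)\setminus L)\le2\gamma\theta_*\Sigma$.

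Now let $u$ and $v$ be low. If both lie in $\Gamma(X)$, they have either a common accepted neighbor or two distinct accepted neighbors. So, given $\theta$,
$$\Pr[u,v\in\Gamma(X)]\le\theta_*\sum_{s\in B\cap\Gamma(u)\cap\Gamma(v)}p_{a,s}+\theta_*\gamma\lambda(v).$$
Multiply by $\psi_v\varphi_u$ and sum over adjacent low pairs. This bounds the conditional expectation of $\mathcal E(\Gamma(X)\cap L)$ by
$$\theta_*\sum_{s\in B}p_{a,s}\sum_{v\in\Gamma(s)\cap L}\psi_vm(s,v)+3\gamma\theta_*\Sigma .$$
A low item $v\in\Gamma(a)$ contributes at most $3\psi_v\theta_*\lambda(v)\le3\gamma\psi_v$ to the double sum. Using (8) and $\gamma=\varepsilon^2$, we obtain
$$\mathbf E\bigl[\mathcal E(\Gamma(X))\mid a,B\bigr]\le\theta_*\sum_{s\in B}p_{a,s}\Bigl[\sum_{v\in\Gamma(s)\setminus\Gamma(a)}\psi_vm(s,v)+O(\varepsilon)w_s\Bigr]+3\gamma\psi(\Gamma(a)). \tag{9}$$

**Averaging over tickets.** By (3) and (5), the last term of (9) contributes at most
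$$\sum_{a\text{ live}}\frac{4\mu_a}{nJ}\cdot\frac{9\gamma\pi_a}{\mu_a}\le\frac{144\gamma Y}{nJ}=O(\varepsilon)\kappa Y.$$
Here we used $z_a\ge1/4$ and $J\ge P/\theta_*$.

The remaining part of (9) is the expected sum of the bracket over the accepted items $s$. Suppose that $\varphi(\Gamma(s))\ge\gamma$. Given that $s$ is accepted, the anchor equals $a\in\Gamma(s)$ with probability $\varphi_a/\varphi(\Gamma(s))$. So the conditional mean of the inner sum is
$$\sum_{v\in\Gamma(s)}\psi_v\,m(s,v)\Bigl(1-\frac{m(s,v)}{\varphi(\Gamma(s))}\Bigr)\le\frac{\varphi(\Gamma(s))\,\psi(\Gamma(s))}4\le\frac{(1+\gamma)^2}4\,w_s .$$
If instead $\varphi(\Gamma(s))<\gamma$, the inner sum is at most $\gamma\psi(\Gamma(s))\le3\varepsilon w_s$. Together with (6) and (7), this proves the claimed bound on the decrease of $F$.

**Summing over steps.** If $\mathbf EY\ge\varepsilon$ after the balancing of every step, then the expected output weight is at least $R\kappa\varepsilon\ge4$.

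Otherwise $\mathbf EF\le2\varepsilon$ after some balancing. Since balancing never lowers $F$, the expected weight collected before that point is at least
$$\frac{1-2\gamma-2\varepsilon}{1/4+O(\varepsilon)}=4-O(\varepsilon).\qquad ∎$$

### 8.3 MARGINAL PROBABILITIES

**Lemma 3.** *The vectors $\pi$ and the numbers $q_e$ can be chosen in polynomial time so that the following holds. With probability at least $1-\varepsilon$ over the calibration of $q$, every item satisfies*
$$(4-O(\varepsilon))\mu_e\le\Pr[e\in\tilde S]\le4\mu_e. \tag{10}$$

*Proof.* Given $A$, run Hedge (Freund and Schapire, 1997) with the items of $A$ as experts. In each trial, mix its distribution with the uniform one, giving the latter weight $\varepsilon/Q$. Run Algorithm 1 with this mixture as $\pi$ and with fresh proposals. Expert $e$ gains $h_e/\mu_e$ if it is in the output, and $0$ otherwise.

These gains are polynomially bounded, so polynomially many trials make the average regret at most $\varepsilon$. By (4), every expert has expected gain at most $Q$. By Lemma 2, Hedge therefore has expected gain at least $4-O(\varepsilon)$ in each trial. Consequently every expert has expected average gain at least $4-O(\varepsilon)$.

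For the actual run, use the vector $\pi$ of a uniformly random trial. Each $e\in A$ is then output with probability at least $(4-O(\varepsilon))\mu_e/h_e$.

We calibrate the classes in order. Suppose that (10) holds for the earlier classes. By a union bound and (3), an item $e$ of the next class is available with probability at least $1-4\mu(\Gamma^-(e))\ge h_e$. So it is output with probability $b_e\ge(4-O(\varepsilon))\mu_e$.

Estimate $b_e$ by $\hat b_e\in(1\pm\varepsilon)b_e$, using independent simulations in which the earlier values of $q$ are fixed. Set $q_e=\min\{1,4(1-\varepsilon)\mu_e/\hat b_e\}$. This gives (10) for the new class. Since $1/\mu_e$ is polynomially bounded, polynomially many simulations make all estimates correct with probability at least $1-\varepsilon$. ∎

## 9 PROOF OF THE MAIN THEOREM

### 9.1 CREDITS AT EACH ROUND

Fix a round, condition on the past and on the calibration, and write $f=f_t$. Define the *credit*
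$$r(a,B)=\frac1{\rho^+(a,B)}\,\mathbf E\sum_{\substack{e\in S\text{ accepted through}\\ \text{a ticket }(a,B)}}f(e\mid S_{<e}).$$
Then
$$r\ge0,\qquad \mathbf E\,\hat r_t=r,\qquad \langle r,\rho_t\rangle\le\langle r,\rho^+\rangle=\mathbf Ef(S). \tag{11}$$

For a feasible set $O$, define $\rho^O\in\mathcal P(\mathbf 1_O)$ as follows. Put $\rho^O(\bot,\{e\})=\mathbf 1[e\in O]$. For an item $a$, take $\lceil(|O\cap\Gamma(a)|+D)/J\rceil$ boxes with $J$ places each. Put the items of $O\cap\Gamma(a)$ in uniformly random distinct places. Let $\rho^O(a,B)$ be the probability that some box contains exactly $B$.

The conditions (2) hold because $D\ge J$. Two given items share a box with probability at most $J/D$, and three do so with probability at most $(J/D)^2$.

Let $W$ be the union of all the proposals of all classes, excluding trial runs. Put $M=\lceil Q\ln(1/\varepsilon)\rceil$.

**Lemma 4.** *If (10) holds, then*
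$$\langle r,\rho^O\rangle\ge\frac{4-O(\varepsilon)}D\,f(O)-\frac{4M}D\,\mathbf Ef(W).$$

*Proof.* For $o\in O$, consider the following *planted run* of Algorithm 2.

1. Choose uniformly one of the $R$ steps of the class of $o$.
2. Choose $a\in\Gamma(o)\cup\{\bot\}$ with probability proportional to $\mu_a$.
3. Choose a block $B\ni o$ with probability $\rho^O(a,B)$.
4. Run Algorithm 2, conditioned on the chosen step having ticket $(a,B)$ and proposing $o$.

The proposals of all other steps keep their original independent distributions. Write $\Pr_o$ and $\mathbf E_o$ for this experiment. Let $I_o$ be the event that $o$ is accepted in the planted step and belongs to $S$.

Expanding the definition of $r$ over steps and items gives
$$\langle r,\rho^O\rangle=\sum_{o\in O}\tau_o\,\mathbf E_o\bigl[\mathbf 1[I_o]\,f(o\mid S_{<o})\bigr],\qquad \tau_o=\frac{R\theta_*(1+\mu(\Gamma(o)))}{nD}\le\frac QD. \tag{12}$$

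**Acceptance.** The state before a step is independent of that step's proposal. Moreover, neither $p_{a,o}$ nor $q_o$ depends on $B$. Since $\sum_{B\ni o}\rho^+(a,B)=x_o$, we get
$$\tau_o\Pr_o[o\text{ enters }\tilde S\text{ through the planted step}]=\frac{\Pr[o\in\tilde S]}{x_o}\ge\frac{4-O(\varepsilon)}D. \tag{13}$$

**Cleanup.** Suppose that $o$ is deleted because of knapsack $j$. There are two cases.

*Case One: another item of $\tilde S$ is big in $j$.* In Variant B, that item is $H$-adjacent to every other user of $j$. All users of $j$ in $\tilde S$ then lie in one feasible block, so this case is impossible.

In Variant A, unplanted steps propose an item that is big in $j$ with probability at most $2Q/D$, by (4). The planted block contains such an item other than $o$ with probability at most $J/D$. Over all knapsacks used by $o$, this case has probability at most $l(2Q+J)/D\le\varepsilon/Q$, since $D\ge C_0l$.

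*Case Two: no other item of $\tilde S$ is big in $j$.* Put $c=c_j(o)$. The other items counted by the cleanup rule have costs in $[c,1/2]$ and total cost above $1-c\ge1/2$. So there are at least two of them. Their total cost without the largest one is at least $\max\{c,1/2-c\}\ge1/4$. Hence
$$\sum c_j(u)c_j(v)\ge1/8,$$
where the sum is over ordered pairs of distinct proposed items other than $o$.

We bound the expectation of this sum in three parts.

- Pairs from different steps contribute at most $((2Q+J)/D)^2$, by independence and (4).
- Pairs from a single unplanted step contribute at most $2Q\theta_1/D$. Indeed, blocks are feasible, and given that one member is proposed, each other member is proposed with probability at most $\theta_1$.
- Pairs from the planted step contribute at most $(J/D)^2$.

Apply Markov's inequality and sum over the at most $D$ knapsacks used by $o$. Case Two has probability $O(Q\theta_1+(Q+J)^2/D)=O(\varepsilon/Q)$.

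Combining both cases with (13) and $\tau_o\le Q/D$, we obtain
$$\tau_o\Pr_o[I_o]\ge\frac{4-O(\varepsilon)}D,\qquad \Pr_o[I_o]\ge\frac1Q. \tag{14}$$

**Marginal values.** Perform $M$ independent planted runs for $o$. In each run, form the union of the unplanted proposals and one fresh proposal in place of the planted one. These $M$ sets are independent copies of $W$. Let $\widehat W$ be their union. Its law does not depend on $o$.

In every run, $S_{<o}\subseteq\widehat W\cup O_{<o}$. By (14), the event $I_o$ occurs in some run with probability at least $1-\varepsilon$. The first such run has the law of a planted run conditioned on $I_o$. Submodularity therefore gives
$$\mathbf Ef(o\mid\widehat W\cup O_{<o})\le\mathbf E_o\bigl[f(o\mid S_{<o})\mid I_o\bigr]+\varepsilon f(o\mid O_{<o}).$$

Sum over $o\in O$. The left side telescopes to $\mathbf E[f(\widehat W\cup O)-f(\widehat W)]$, which is at least $f(O)-M\,\mathbf Ef(W)$. Thus
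$$\sum_{o\in O}\mathbf E_o\bigl[f(o\mid S_{<o})\mid I_o\bigr]\ge(1-\varepsilon)f(O)-M\,\mathbf Ef(W).$$
Substituting this and (14) into (12) proves the lemma. ∎

The set $W$ need not be feasible. The next lemma bounds its value by that of a feasible set.

**Lemma 5.** *Let $Z$ contain each item $e$ independently with probability $\mu_e/14$. Obtain $Z'$ by simultaneously deleting the items that have a $G$-neighbor in $Z$ or that fail the cleanup rule in $Z$. Then $Z'$ is feasible, and $\mathbf Ef(W)\le30Q\,\mathbf Ef(Z')$.*

*Proof.* Feasibility follows as for $S$. Take $Z$ independent of $W$. We have
$$\mathbf Ef(Z)=\sum_e\frac{\mu_e}{14}\,\mathbf Ef(e\mid Z_{<e}).$$
So submodularity and (4) give
$$\mathbf Ef(W)\le\mathbf Ef(Z)+\sum_eQ\mu_e\,\mathbf Ef(e\mid Z)\le(1+14Q)\,\mathbf Ef(Z).$$

Condition on $e\in Z$. A $G$-neighbor of $e$ is present with probability at most $1/14$. A knapsack can delete $e$ only if it contains another big item or if its other items cost more than $1/2$ in total. This has probability at most $6/(14D)$ per knapsack. Hence $e$ survives with probability at least $1/2$.

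Both the survival of $e$ and $f(e\mid Z_{<e})$ are decreasing functions of $Z\setminus\{e\}$. By Harris's inequality, they are non-negatively correlated. Since $f(Z')\ge\sum_{e\in Z'}f(e\mid Z_{<e})$, we conclude that $\mathbf Ef(Z')\ge\frac12\mathbf Ef(Z)$. ∎

### 9.2 THE TWO LEARNERS

We use the standard guarantee for online gradient ascent with concave rewards (Zinkevich, 2003). With step size $\eta$, domain diameter $d$ and supergradients $\nabla_t$, its regret on every sequence is at most
$$\frac{d^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2 .$$
Let $\rho_t^O$ denote the point $\rho^O$ for the classes used in round $t$.

**Lemma 6.** *The step sizes and epochs can be chosen so that, on every sample path and for every feasible $O$,*
$$\sum_t\langle\hat r_t,\rho_t\rangle\ge\sum_t\langle\hat r_t,\rho^O_t\rangle-2\varepsilon\sum_ty_t-\mathrm{poly}(n).$$

*Proof.* Choose $L_1=\mathrm{poly}(n)$, with $L_1\ge1$, that bounds the diameter of every $\mathcal P(\bar x)$ and satisfies $\|\hat r_t\|\le L_1y_t$. The inner learner uses step size $\varepsilon/L_1^2$. An epoch ends as soon as its total observed reward $Y'$ reaches $L_1^4/\varepsilon^2$, or when round $T$ is over.

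Since $y_t^2\le y_t$, the inner learner earns at least
$$\Lambda(\bar x)-\frac{L_1^4}{2\varepsilon}-\frac{\varepsilon Y'}2$$
in each epoch. The loss is at most $\varepsilon Y'$ in every epoch except possibly the last, where it is at most $\mathrm{poly}(n)$.

The function $\Lambda$ is concave, because the right-hand sides of (2) are affine in $x'$. It is also Lipschitz. To see this, let $\|x'-x''\|_\infty\le\delta$ and $\rho\in\mathcal P(x')$, and modify $\rho$ as follows.

1. For each $e$, lower $\rho(\bot,\{e\})$ by $\min\{\delta,\rho(\bot,\{e\})\}$. At each item anchor $a$ with $e\in\Gamma(a)$, move the same amount of weight from blocks $B\ni e$ to $B\setminus\{e\}$, discarding empty blocks.
2. Divide all weights by $1+n\delta$.

The result lies in $\mathcal P(x'')$ and is within $\ell_1$-distance $O(n^3\delta)$ of $\rho$. Since $Y'\le L_1^4/\varepsilon^2+1$, the function $\Lambda$ has supergradients of norm at most some $L_2=\mathrm{poly}(n)$.

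The outer learner uses such supergradients, with step size $\varepsilon/L_2^2$. There are at most $1+\sum_ty_t$ epochs. So its regret against $\mathbf 1_O\in\mathcal X$ is at most $\mathrm{poly}(n)+\varepsilon\sum_ty_t$.

Finally, $\rho^O_t$ is constant within an epoch and lies in $\mathcal P(\mathbf 1_O)$. Hence $\Lambda(\mathbf 1_O)$ is at least the sum of $\langle\hat r_t,\rho^O_t\rangle$ over that epoch. Summing over the epochs proves the lemma. ∎

### 9.3 PROOF OF THEOREM 1

Let $O$ be optimal in hindsight. Put $\mathrm{OPT}=\sum_tf_t(O)$ and $\mathrm{ALG}=\mathbf E\sum_tf_t(S_t)=\mathbf E\sum_ty_t$. Let $r_t$ and $W_t$ be the credit vector and the union of the proposals in round $t$.

Algorithm 3 plays $S$ with probability at least $1-2\varepsilon$, and it plays $Z'$ with probability $\varepsilon$. So (11) and Lemma 5 give
$$\mathbf E\sum_t\langle r_t,\rho_t\rangle\le\frac{\mathrm{ALG}}{1-2\varepsilon},\qquad \mathbf E\sum_tf_t(W_t)\le\frac{30Q}{\varepsilon}\,\mathrm{ALG}.$$

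Both $\rho_t$ and $\rho_t^O$ are determined before round $t$. We may therefore replace $\hat r_t$ by $r_t$ when we take expectations in Lemma 6. Apply Lemma 4 when calibration succeeds, and use $r_t\ge0$ when it fails. This yields
$$\frac{\mathrm{ALG}}{1-2\varepsilon}\ge\frac{4-O(\varepsilon)}D\,\mathrm{OPT}-\Bigl(\frac{120MQ}{\varepsilon D}+2\varepsilon\Bigr)\mathrm{ALG}-\mathrm{poly}(n).$$

Since $D\ge C_0$, the coefficient in parentheses is at most $3\varepsilon$. Hence
$$\mathrm{ALG}\ge\frac{4-O(\varepsilon)}{D}\,\mathrm{OPT}-\mathrm{poly}(n).$$
Substituting the smaller of the two values of $D$ and rescaling $\varepsilon$ proves the theorem. ∎

## 10 PROOFS OF COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1.* Discard infeasible singletons, and assume that $f$ is not identically zero. Scale $f$ so that $\max_ef(\{e\})=1/n$. Then $f\le1$, and the optimum is at least $1/n$.

Run the algorithm of Theorem 1 with $k=0$ and $f_t=f$ for $T=\lceil n^{C+1}/(\varepsilon\alpha)\rceil$ rounds. The best set played has expected value at least $(1-\varepsilon)\alpha$ times the optimum. Rescaling $\varepsilon$ gives the claim. ∎

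*Proof of Proposition 1.* We use the following result of Minzer and Zheng (2024), which builds on a reduction of Lee and Manurangsi (2024). For every $\eta>0$ and all sufficiently large $k$, it is NP-hard under randomized reductions to approximate the maximum independent set within a factor $(1/4-\eta)k$ in graphs without an induced $K_{1,k+1}$.

Run the supposed algorithm on such a graph with $f_t(S)=|S|/n$. After polynomially many rounds, the largest set played has expected size at least $(4+\varepsilon/2)/k$ times the optimum. Polynomially many repetitions then find, with high probability, a set of size at least $(4+\varepsilon/3)/k$ times the optimum. By the cited result, this implies NP ⊆ BPP. ∎
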